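\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Global Convergence of Multiplicative Updates for the Matrix Mechanism: A Proof by Cauchy--Schwarz}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Rush~\cite{rush}: for positive definite $M$, the iteration $v \leftarrow \diag((D_v^{1/2} M D_v^{1/2})^{1/2})$ converges from every positive starting vector to its unique positive fixed point. The potential $J(v) = 2\Tr((D_v^{1/2} M D_v^{1/2})^{1/2}) - \sum v_i$ increases along the way, and the limit is its unique maximizer.

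The proof rests on one instance of the Cauchy--Schwarz inequality, which compares two arbitrary positive vectors. At consecutive iterates it gives ascent, and at a fixed point it gives optimality and uniqueness. No nuclear norm, surrogate function, concavity theorem or derivative is needed.
\end{abstract}

\section{The Problem and its History}

Let $M \in \R^{N \times N}$ be symmetric and positive definite. For a vector $v$ in the open positive orthant $\R_{++}^N$, let $D_v$ be the diagonal matrix with diagonal $v$. This note concerns the iteration
\begin{equation}\label{eq:update}
    v^{(k+1)} = \phi(v^{(k)}), \qquad \phi(v) = \diag\left( \left( D_v^{1/2} M D_v^{1/2} \right)^{1/2} \right),
\end{equation}
and the associated potential on $\R_{++}^N$,
\begin{equation}\label{eq:potential}
    J(v) = 2 \Tr\left( \left( D_v^{1/2} M D_v^{1/2} \right)^{1/2} \right) - \sum_{i=1}^N v_i .
\end{equation}

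Denisov, McMahan, Rush, Smith and Thakurta~\cite{denisov} introduced~\eqref{eq:update} to compute optimal factorizations for the matrix mechanism~\cite{mm} of differential privacy. They expressed the optimum through the unique fixed point of $\phi$ and proved local convergence. Rush~\cite{rush}, working with Gemini~3, proved global convergence. That proof has two separate parts. Ascent comes from a surrogate for $J$, built from the polar decomposition and the variational formula for the nuclear norm. The limit is identified using the gradient of $J$, its coercivity, and its strict concavity, for which Lieb's theorem is cited.

Our contribution is to replace both parts by a single inequality, \cref{lem:compare}, whose proof is one line of trace algebra. We also prove that the iterates stay away from the boundary of the orthant, a step that~\cite{rush} leaves to the reader. The complete proof is contained in \cref{sec:basic,sec:matrix}. Beyond basic matrix algebra, it uses only Cauchy--Schwarz, the AM--GM inequality for three numbers, compactness, and continuity of the matrix square root. Related arguments from quantum information and experimental design are discussed in \cref{sec:related}.

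\section{Theoretical Analysis}

\subsection{Basic Inequalities}\label{sec:basic}

For $v \in \R_{++}^N$, write $|v| = \sum_i v_i$ and define the positive definite matrices
\[
    S_v = \left( D_v^{1/2} M D_v^{1/2} \right)^{1/2}, \qquad X_v = D_v^{-1/2} S_v D_v^{-1/2}.
\]
Since $\phi(v)$ is the diagonal of $S_v$, it lies in $\R_{++}^N$. Both $\phi$ and $J$ are continuous, and the definitions give
\begin{equation}\label{eq:identities}
    X_v D_v X_v = M, \qquad \phi(v)_i = v_i \, (X_v)_{ii}, \qquad J(v) = 2|\phi(v)| - |v|.
\end{equation}

For a positive definite matrix $B$ and $x \in \R^N$, Cauchy--Schwarz applied to the vectors $B^{1/2} e_i$ and $B^{-1/2} x$ reads
\begin{equation}\label{eq:cs}
    x_i^2 \le B_{ii} \cdot x^\top B^{-1} x ,
\end{equation}
with equality only if $x$ is a multiple of $B e_i$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $u, v \in \R_{++}^N$, and put $X = X_u$ and $Y = X_v$. Then
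\[
    \sum_{i} u_i \frac{X_{ii}^2}{Y_{ii}} \le |\phi(v)| .
\]
If equality holds, each column of $X$ is a multiple of the corresponding column of $Y$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:cs} with $B = Y$ and $x = X e_i$, and then use $X D_u X = M = Y D_v Y$:
\[
    \sum_i u_i \frac{X_{ii}^2}{Y_{ii}}
    \le \sum_i u_i \, (X Y^{-1} X)_{ii}
    = \Tr(X D_u X \, Y^{-1})
    = \Tr(Y D_v)
    = |\phi(v)| .
\]
Since every $u_i$ is positive, equality here forces equality in~\eqref{eq:cs} for every $i$.
\end{proof}

\begin{lemma}[Invariant Boxes]\label{lem:box}
Suppose that $0 < a \le 1/(M^{-1})_{ii}$ and $b \ge M_{ii}$ for all $i$. Then $a v_i \le \phi(v)_i^2 \le b v_i$ for all $v \in \R_{++}^N$ and all $i$. In particular, $\phi$ maps $[a,b]^N$ into itself.
\end{lemma}

\begin{proof}
Let $S = S_v$. Any symmetric matrix $A$ satisfies $A_{ii}^2 \le \sum_j A_{ij}^2 = (A^2)_{ii}$. Also, \eqref{eq:cs} with $x = e_i$ gives $1 \le S_{ii} (S^{-1})_{ii}$. Hence
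\[
    \frac{v_i}{(M^{-1})_{ii}} = \frac{1}{(S^{-2})_{ii}}
    \le \frac{1}{((S^{-1})_{ii})^2}
    \le S_{ii}^2
    \le (S^2)_{ii} = M_{ii} \, v_i . \qedhere
\]
\end{proof}

\subsection{The Scalar Case ($N=1$)}

The one-dimensional problem shows how \cref{lem:compare} will be used. Three consecutive iterates $u$, $v = \sqrt{Mu}$ and $w = \sqrt{Mv}$ satisfy
\begin{equation}\label{eq:scalar}
    \frac{v^3}{uw} = w .
\end{equation}
Thus $v$ is the geometric mean of $u, w, w$, and AM--GM gives $3v \le u + 2w$. This says exactly that $J(u) = 2v - u$ is at most $J(v) = 2w - v$. In higher dimensions, \eqref{eq:scalar} survives as an inequality between sums over the coordinates, and that is enough.

\subsection{The Matrix Case}\label{sec:matrix}

\begin{theorem}\label{thm:main}
Let $M$ be positive definite. Then $\phi$ has exactly one fixed point $v^*$ in $\R_{++}^N$, and the iterates~\eqref{eq:update} converge to $v^*$ from every $v^{(0)} \in \R_{++}^N$. Moreover, $v^*$ is the unique maximizer of $J$, and $J(\phi(u)) > J(u)$ for every $u \ne v^*$.
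\end{theorem}

\begin{proof}
We apply \cref{lem:compare} twice and then pass to the limit.

\subsubsection*{Step 1: Strict Ascent Away from Fixed Points}

Let $u \in \R_{++}^N$, $v = \phi(u)$ and $w = \phi(v)$. By~\eqref{eq:identities}, $X_{ii} = v_i/u_i$ and $Y_{ii} = w_i/v_i$, so \cref{lem:compare} reads $\sum_i v_i^3/(u_i w_i) \le |w|$. The three numbers $u_i$, $w_i$ and $v_i^3/(u_i w_i)$ have geometric mean $v_i$. By AM--GM,
\[
    3|v| \le \sum_i \left( u_i + w_i + \frac{v_i^3}{u_i w_i} \right) \le |u| + 2|w| ,
\]
and the first inequality is strict unless $u = v$. Therefore $J(\phi(u)) - J(u) = 2|w| - 3|v| + |u|$ is positive unless $u$ is a fixed point.

\subsubsection*{Step 2: A Fixed Point is the Unique Maximizer}

Now let $v$ be a fixed point and let $u \in \R_{++}^N$ be arbitrary. Then $Y_{ii} = 1$ for all $i$, so \eqref{eq:identities} and \cref{lem:compare} give
\[
    J(u) = \sum_i u_i \, (2 X_{ii} - 1) \le \sum_i u_i X_{ii}^2 \le |\phi(v)| = J(v) .
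\]
Suppose that $J(u) = J(v)$. Equality in the first inequality gives $X_{ii} = 1 = Y_{ii}$ for all $i$. Equality in the second makes corresponding columns of $X$ and $Y$ proportional, hence equal. Thus $D_u = X^{-1} M X^{-1} = Y^{-1} M Y^{-1} = D_v$. So $v$ is the unique maximizer of $J$, and in particular there is at most one fixed point.

\subsubsection*{Step 3: Existence and Convergence}

Choose $a$ and $b$ in \cref{lem:box} so that $v^{(0)} \in [a,b]^N$. All iterates lie in this compact subset of $\R_{++}^N$. The values $J(v^{(k)})$ are therefore bounded, and by Step~1 they increase to a limit $L$. If a subsequence $v^{(k_j)}$ converges to $u$, then $v^{(k_j+1)} \to \phi(u)$, so $J(u) = L = J(\phi(u))$. By Step~1, $u$ is a fixed point.

Compactness provides such a subsequence, so a fixed point $v^*$ exists. By Step~2 it is the only limit point of the iterates, which therefore converge to it.
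\end{proof}

\noindent\textbf{Remark.} Exchanging the roles of the two points in Step~2 gives a rate. Let
\[
    H(v) = \sum_i \left( v_i^* \log \frac{v_i^*}{v_i} - v_i^* + v_i \right) \ge 0 .
\]
\Cref{lem:compare} with $u = v^*$ reads $\sum_i v_i^*/Y_{ii} \le |\phi(v)|$. Since $\log t \ge 1 - 1/t$,
\[
    H(v) - H(\phi(v)) = \sum_i v_i^* \log Y_{ii} + |v| - |\phi(v)| \ge |v^*| + |v| - 2|\phi(v)| = J(v^*) - J(v).
\]
Summing along the iterates and using Step~1 gives $J(v^*) - J(v^{(k)}) \le H(v^{(0)})/(k+1)$. Telescoping a relative entropy in this way is a standard device. See Arimoto~\cite{arimoto}, and Zhao~\cite{zhao22} for $O(1/k)$ rates for multiplicative gradient methods.

\subsection{The Full Step and Connections to Earlier Work}\label{sec:related}

Rush also treats the update $\psi(v)_i = \phi(v)_i^2 / v_i$, which moves twice as far as $\phi$ in logarithmic coordinates. It is the diagonal case of the Bures projection algorithm of Brahmachari, Rubboli and Tomamichel~\cite{brt}. Its convergence, proved in both papers, also follows from our two lemmas.

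\begin{proposition}\label{prop:full}
The iterates of $\psi$ converge to $v^*$ from every starting point in $\R_{++}^N$.
\end{proposition}

\begin{proof}
The map $\psi$ is continuous, has the same fixed points as $\phi$, and takes its values in $[a,b]^N$ by \cref{lem:box}. Let $v = \psi(u)$, so that $v_i = u_i X_{ii}^2$. \Cref{lem:compare} reads $\sum_i v_i / Y_{ii} \le |\phi(v)|$, and hence $2|v| \le \sum_i v_i (Y_{ii} + 1/Y_{ii}) \le 2|\phi(v)|$. Therefore
\[
    J(v) \ge |v| = J(u) + \sum_i u_i \, (X_{ii} - 1)^2 .
\]
So $\psi$ strictly increases $J$ except at the fixed point, and Step~3 applies to $\psi$.
\end{proof}

\paragraph{Which earlier arguments come closest?}

The proofs in~\cite{rush} and~\cite{brt} both obtain ascent by bounding a nuclear norm below by a trace. Both then use a separate theorem, on strict or strong concavity of $J$, to identify the limit. In~\cite{brt} this also yields a linear rate for $\psi$.

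A second line of work comes from optimal experimental design. After normalization to $|v| = 1$, iteration~\eqref{eq:update} is the multiplicative algorithm of Silvey, Titterington and Torsney~\cite{stt} for the criterion $\Tr(A^{1/2})$, with moment matrix $A = M^{1/2} D_v M^{1/2}$. Monotonicity of the normalized iteration follows from a general theorem of Yu~\cite[Theorem~1]{yu}, because $A \mapsto -\Tr(A^{-1/2})$ is increasing and concave. Zhao~\cite{zhao25} simplified Yu's proof by means of a matrix Cauchy--Schwarz inequality, applied to successive moment matrices. That route needs the gradient, monotonicity and concavity of the trace function. Yu's convergence theorem further assumes strict concavity of the criterion and nonsingularity in the limit. Applying the ordinary Cauchy--Schwarz inequality to $X_u$ and $X_v$, as in \cref{lem:compare}, avoids all of these facts about trace functions.

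\paragraph{Which ingredients are borrowed?}

The potential $J$ and the matrix $X_v$, which is the geometric mean of $M$ and $D_v^{-1}$, appear in~\cite{denisov}. So does the bound $J(u) \le J(v^*)$, as a duality statement. The estimate $X_{ii}^2/Y_{ii} \le (X Y^{-1} X)_{ii}$ is the scalar case of the operator Schwarz inequality of Lieb and Ruskai~\cite{lr}. A version of \cref{lem:box}, with the extreme eigenvalues of $M$ as constants, is derived in~\cite[Section~5.2]{brt} from operator monotonicity of the square root. Step~3 is the classical limit-point argument for ascent methods~\cite{zangwill}, which~\cite{rush} also uses.

\section{Conclusion}

The product $X_v D_v X_v$ does not depend on $v$. By Cauchy--Schwarz, this turns into one inequality between the diagonals of $X_u$ and $X_v$, valid for every pair of points. That inequality gives monotone ascent, optimality and uniqueness, and an invariant box then gives existence of the fixed point and global convergence.

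\begin{thebibliography}{DMR{\etalchar{+}}22}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[Ari72]{arimoto}
S.~Arimoto.
An algorithm for computing the capacity of arbitrary discrete memoryless channels.
\emph{IEEE Transactions on Information Theory}, 18(1):14--20, 1972.

\bibitem[BRT23]{brt}
S.~Brahmachari, R.~Rubboli, and M.~Tomamichel.
A fixed-point algorithm for matrix projections with applications in quantum information.
arXiv:2312.14615.

\bibitem[DMR+22]{denisov}
S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Guha Thakurta.
Improved differential privacy for SGD via optimal private linear operators on adaptive streams.
In \emph{Advances in Neural Information Processing Systems}, volume~35, pages 5910--5924, 2022.

\bibitem[LMH+15]{mm}
C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi.
The matrix mechanism: optimizing linear counting queries under differential privacy.
\emph{The VLDB Journal}, 24(6):757--781, 2015.

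\bibitem[LR74]{lr}
E.~H. Lieb and M.~B. Ruskai.
Some operator inequalities of the Schwarz type.
\emph{Advances in Mathematics}, 12(2):269--273, 1974.

\bibitem[Rus26]{rush}
K.~Rush.
Global convergence of multiplicative updates for the matrix mechanism: A collaborative proof with Gemini~3.
arXiv:2603.19465, 2026.

\bibitem[STT78]{stt}
S.~D. Silvey, D.~M. Titterington, and B.~Torsney.
An algorithm for optimal designs on a finite design space.
\emph{Communications in Statistics -- Theory and Methods}, 7(14):1379--1389, 1978.

\bibitem[Yu10]{yu}
Y.~Yu.
Monotonic convergence of a general algorithm for computing optimal designs.
\emph{The Annals of Statistics}, 38(3):1593--1606, 2010.

\bibitem[Zan69]{zangwill}
W.~I. Zangwill.
\emph{Nonlinear Programming: A Unified Approach}.
Prentice-Hall, 1969.

\bibitem[Zha22]{zhao22}
R.~Zhao.
The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones.
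arXiv:2207.13198, 2022.

\bibitem[Zha25]{zhao25}
R.~Zhao.
An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design.
arXiv:2508.07074, 2025.

\end{thebibliography}

\end{document}
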